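# Exact Cost Functions for Algorithms Modeled by Point-to-Set Maps: The Metric Spaces on Which a Descent Condition Characterizes Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The most general convergence conditions of Tishyadhigama, Polak and Klessig are weakened to a descent condition for a cost with values in a linearly ordered set. On a second countable Hausdorff space, every point-to-set map is shown to have one such cost for which the condition is necessary and sufficient for convergence, simultaneously for all sets of desirable points. No continuity or measurability is assumed. The metric spaces on which this holds for every map are determined: they are those whose nonisolated points form a separable set.

When the space is separable and metrizable and the map has an analytic graph, a single real valued cost makes the original conditions necessary and sufficient, again for all desirable sets. For a σ-compact graph this cost is of Baire class at most two, and class one does not suffice in general. An extension to time varying maps on second countable spaces is also given.

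## 1. Introduction

A standard way to prove that an algorithm has only desirable accumulation points is to exhibit a cost that it decreases in a suitable manner. Conditions of this kind were given by Zangwill [17], Polak [13], G. Meyer [10] and R. Meyer [11], among others. Tishyadhigama, Polak and Klessig [15] compared such conditions on first countable Hausdorff spaces. Their Theorem (3.5) establishes the sufficiency of a set of conditions implied by all the others in their study.

Our purpose is to find how far this method of proof can reach. We weaken the conditions of [15] and then construct *exact* costs. An exact cost depends only on the algorithm, and it certifies convergence with respect to every desirable set for which convergence is true. The results are summarized in Table 1. The first two rows give a complete answer for metrizable spaces. We do not obtain a characterization among nonmetrizable spaces.

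| Space | Map | Conclusion | Reference |
|---|---|---|---|
| Second countable, or metrizable with a separable set of nonisolated points | Arbitrary | An exact linearly ordered cost exists | (3.7), (3.8) |
| Any other metrizable space | Some convergent map with closed graph | No linearly ordered cost certifies convergence | (3.8) |
| Separable metrizable | Analytic graph | One real cost serves, in the conditions of [15], for all desirable sets | (3.10) |
| Separable metrizable | σ-compact graph | That cost has Baire class at most two, and the bound is sharp | (3.10), (A.2) |
| First countable | Single valued | An exact linearly ordered cost exists; this can fail with two values | (3.12), (A.3) |

*Table 1. Results of Section 3. All spaces are Hausdorff.*

Three lines of earlier work concern converse statements. First, Zangwill [18] gave necessary and sufficient conditions phrased in terms of the generated sequences; it was objected in [19] that they restate his definition of convergence. Our conditions, like those of [15], involve only single applications of the map.

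Second, the Lyapunov functions of Auslander [2], Conley [4], Akin [1] and Fathi and Pageault [5] also depend only on the dynamics; see the recent survey [3]. Being continuous, they cannot decrease strictly on the generalized recurrent set, which may be much larger than the set of accumulation points of trajectories. For an exact cost, our descent condition fails precisely on the latter set.

Third, program verification has complete certificates for a fixed specification, notably the progress measures of Klarlund and Kozen [7], [8]. The closest result in that literature known to us is Ohlmann's [12, Theorem 3.3], which maps a graph into a well ordered monotone graph while preserving a given positional valuation with a neutral color. Well ordered costs cannot serve here, since our costs must decrease strictly forever along a trajectory that never enters the desirable set.

Our construction assigns a cost to a point according to the ways in which it can be reached. Looking at the past in this way is familiar from Willems' required supply [16] and from [5]. Selecting lexicographically least witnesses and passing to a limit is the leftmost branch technique of descriptive set theory [6, Sections 2 and 36]. Lemma (3.5) combines these ideas so that neither the desirable set nor convergence enters the construction.

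Section 2 fixes the framework and Section 3 contains the main results. Section 4 treats maps that vary with the iteration. The Appendix gives counterexamples, one of which shows that the time varying theorem of [15] needs a correction.

## 2. Framework and Preliminaries

We use the model and the concept of convergence of [15]. We write $\mathbb N=\{0,1,\dots\}$ and assume the axiom of choice.

**(2.1) Definition:** Throughout, $\Omega$ is a nonempty first countable Hausdorff space, $\Delta\subset\Omega$ is an arbitrary set of *desirable points*, and $A$ assigns a nonempty set $A(x)\subset\Omega$ to each $x\in\Omega$. ¤

**(2.2) Algorithm Model:** Start from any $z_0\in\Omega$ and, for $i=0,1,\dots$, select any $z_{i+1}\in A(z_i)$. A sequence so obtained is a *trajectory*. The model is *convergent* if every accumulation point of every trajectory lies in $\Delta$. ¤

**(2.3) Definition:** A *step* is a pair $(x,y)$ with $y\in A(x)$. The set of steps is the *graph* of $A$. A *path* is a finite sequence $p=(z_0,\dots,z_m)$, $m\ge1$, whose consecutive pairs are steps. We put
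$$\operatorname{first}(p)=z_0,\qquad \operatorname{mark}(p)=z_{m-1},\qquad \operatorname{last}(p)=z_m .$$
We write $x\leadsto y$ if $x=y$ or some path leads from $x$ to $y$. ¤

**(2.4) Definition:** A *cost* is a function $c$ from $\Omega$ into a linearly ordered set. It is *monotone* if $c(y)\le c(x)$ for every step $(x,y)$. A *spaced run* for $c$ is a sequence of steps $(x_i,y_i)$ such that
$$c(x_{i+1})\le c(y_i),\qquad i=0,1,\dots .$$
A monotone cost is *exact* if, for each spaced run, there is a trajectory whose accumulation points include all those of $\{x_i\}$. ¤

**(2.5) Remark:** A spaced run alternates applications of $A$ with arbitrary moves that do not raise the cost, as in the spacer step theorems of [9], [17]. Exactness says that such moves create no new accumulation points. It makes no reference to $\Delta$, and it transfers other properties too. For example, if $c$ is exact, $\Omega$ is compact and all trajectories converge, then $\{x_i\}$ converges for every spaced run. ¤

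A separable metrizable space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. A real function is of *Baire class one* if it is a pointwise limit of continuous functions, and of *Baire class at most two* if it is a pointwise limit of functions of class one. Fact (i) below is from [14], and the others are in [6].

**(2.6) Facts:**

(i) Every partial order extends to a linear order.

(ii) Among separable metrizable spaces, the analytic spaces are closed under finite products, closed subspaces, continuous images, countable unions and sums, and finite intersections. So are the σ-compact spaces. Borel subsets of complete separable metric spaces are analytic.

(iii) Every nonempty compact metrizable space is a continuous image of $\{0,1\}^{\mathbb N}$. In particular, σ-compact metrizable spaces are analytic.

(iv) A real function on a metrizable space is of Baire class at most two if the preimage of each open set is a countable union of $G_\delta$ sets. A function of Baire class one on a nonempty compact metric space has a point of continuity. ¤

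## 3. Necessary and Sufficient Conditions

We begin with Conditions (3.3) of [15] and our weakening of them.

**(3.1) Conditions** (Tishyadhigama, Polak and Klessig [15]): The cost $c$ is real valued, and:

(i) Each point of $\Omega\setminus\Delta$ has a neighborhood on which $c$ is bounded below.

(ii) $c(y)\le c(x)$ for every step $(x,y)$ with $x\in\Delta$.

(iii) If $x_i\to z\notin\Delta$ and $c(x_i)\to c^*\in\mathbb R$, then for some $N$ we have $c(y)<c^*$ for all $y\in A(x_N)$. ¤

**(3.2) Conditions:** The cost $c$ takes values in a linearly ordered set, and:

(i) $c$ is monotone.

(ii) If $(x_i,y_i)$ are steps and $x_i\to z\notin\Delta$, then $c(y_i)<c(x_{i+1})$ for some $i$. ¤

Condition (3.2)(ii) says that no spaced run has $x_i\to z\notin\Delta$. Applied to constant sequences, either set of conditions gives $c(y)<c(x)$ for all steps $(x,y)$ with $x\notin\Delta$.

**(3.3) Theorem:**

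a) Conditions (3.2) imply that Model (2.2) is convergent.

b) Conditions (3.1) imply Conditions (3.2).

c) Let $c$ be exact. Then, for every $\Delta$, Model (2.2) is convergent if and only if $c$ satisfies Conditions (3.2).

**Proof:** a) Let $z$ be an accumulation point of a trajectory $\{z_n\}$. By first countability, $z_{n_i}\to z$ for some $n_0<n_1<\cdots$. By monotonicity, the steps $(z_{n_i},z_{n_i+1})$ form a spaced run. Hence $z\in\Delta$.

b) Monotonicity follows from (3.1)(ii) and the observation above. Suppose that a spaced run has $x_i\to z\notin\Delta$. Then $\{c(x_i)\}$ is nonincreasing and, by (3.1)(i), has a finite limit $c^*$. Thus $c(y_i)\ge c(x_{i+1})\ge c^*$ for all $i$, contrary to (3.1)(iii).

c) Suppose that the model is convergent and that a spaced run has $x_i\to z$. By exactness, $z$ is an accumulation point of a trajectory, so $z\in\Delta$. The converse is a). ¤

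We now construct exact costs. The construction uses no topology. In (3.4)–(3.6), $A$ is a map with nonempty values on any nonempty set $S$, and $B_0=S,B_1,B_2,\dots$ are subsets of $S$. We say that a trajectory *follows* a sequence of steps $(x_i,y_i)$ if it visits infinitely often every $B_k$ that $\{x_i\}$ visits infinitely often.

**(3.4) Definition:** Let $P$ be the set of paths. A *coding* consists of a set $Z$, a surjection $\varphi:Z\to P$, a well ordered set $D$, and maps $\lambda_n:Z^n\to D$ for $n\ge1$.

Let $s=(k_1,\dots,k_n)$ be a word, that is, a finite sequence in $\mathbb N$. An *$s$-history* of $x\in S$ is a tuple $(\alpha_1,\dots,\alpha_n)\in Z^n$ such that the paths $p_j=\varphi(\alpha_j)$ satisfy

(i) $\operatorname{mark}(p_j)\in B_{k_j}$ for $1\le j\le n$;

(ii) $\operatorname{last}(p_j)=\operatorname{first}(p_{j+1})$ for $1\le j<n$;

(iii) $\operatorname{last}(p_n)\leadsto x$.

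For $n=0$, the empty tuple is a history of every point. The *signature* of a history is
$$\big(\lambda_1(\alpha_1),\ \lambda_2(\alpha_1,\alpha_2),\ \dots,\ \lambda_n(\alpha_1,\dots,\alpha_n)\big)\in D^n .$$
Let $W_s$ be $D^n$, ordered lexicographically, with a largest element $\infty$ adjoined. This set is well ordered. Let $m_s(x)\in W_s$ be the least signature of an $s$-history of $x$, or $\infty$ if there is none.

A sequence of steps $(x_i,y_i)$ is *stationary* if for every word $s$ there is a $\mu_s\in W_s$ such that $m_s(x_i)=m_s(y_i)=\mu_s$ for all sufficiently large $i$. ¤

**(3.5) Lemma:**

a) $m_s(y)\le m_s(x)$ for every word $s$ and every step $(x,y)$.

b) Let $(x_i,y_i)$ be stationary, and suppose that $\{x_i\}$ visits each of $B_{k_1},B_{k_2},\dots$ infinitely often. Then there are $d_1,d_2,\dots\in D$ such that
$$\mu_{(k_1,\dots,k_n)}=(d_1,\dots,d_n)\qquad\text{for all }n .$$

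**Proof:** a) Every $s$-history of $x$ is an $s$-history of $y$.

b) For $n=0$ both sides are the empty tuple. Let $s=(k_1,\dots,k_n)$ and $s'=(k_1,\dots,k_{n+1})$, and suppose that $\mu_s=(d_1,\dots,d_n)$. Choose $i$ with $x_i\in B_{k_{n+1}}$, large enough that the equalities defining $\mu_s$ and $\mu_{s'}$ hold.

Take an $s$-history $(\alpha_1,\dots,\alpha_n)$ of $x_i$ with signature $\mu_s$. Let $p$ be a path that goes from $\operatorname{last}(\varphi(\alpha_n))$ to $x_i$ in zero or more steps and then takes the step $(x_i,y_i)$. If $n=0$, take $p=(x_i,y_i)$. Appending an element of $\varphi^{-1}(p)$ gives an $s'$-history of $y_i$ whose signature begins with $\mu_s$. Hence $\mu_{s'}\ne\infty$, and the tuple $\tau$ of its first $n$ entries satisfies $\tau\le\mu_s$.

Conversely, take an $s'$-history of $y_i$ with signature $\mu_{s'}$ and delete its last entry. What remains is an $s$-history of $y_i$ with signature $\tau$. Hence $\tau\ge m_s(y_i)=\mu_s$. So $\tau=\mu_s$, and we let $d_{n+1}$ be the last entry of $\mu_{s'}$. ¤

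Fix an enumeration $s(0),s(1),\dots$ of all words. Order $W=\prod_{j}W_{s(j)}$ lexicographically, and put
$$m(x)=\big(m_{s(0)}(x),m_{s(1)}(x),\dots\big)\in W .$$
By Lemma (3.5)a), $m$ is a monotone cost for every coding.

**(3.6) Lemma:** There is a monotone cost on $S$ such that each of its spaced runs is followed by a trajectory.

**Proof:** Well order $P$. Take $Z=D=P$, let $\varphi$ be the identity, and let $\lambda_n(\alpha_1,\dots,\alpha_n)=\alpha_n$. For a spaced run of the resulting cost $m$,
$$m(x_0)\ge m(y_0)\ge m(x_1)\ge m(y_1)\ge\cdots .$$
The first coordinate is nonincreasing in a well ordered set, so it is eventually constant. From then on the same argument applies to the second coordinate, and so forth. Thus the run is stationary.

Let $k_1,k_2,\dots$ list the indices of the sets that $\{x_i\}$ visits infinitely often, each index being repeated infinitely often. Such indices exist because $B_0=S$. Lemma (3.5)b) gives paths $d_1,d_2,\dots$ with $\operatorname{last}(d_j)=\operatorname{first}(d_{j+1})$ and $\operatorname{mark}(d_j)\in B_{k_j}$. Their concatenation is a trajectory in which the marks occur at distinct times. It therefore follows the run. ¤

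**(3.7) Theorem:** Suppose that some countable family of open sets contains a neighborhood base at every nonisolated point of $\Omega$, as is the case if $\Omega$ is second countable. Then every map $A$ on $\Omega$ has an exact cost.

**Proof:** Let the $B_k$ list $\Omega$ and this family, and let $m$ be given by Lemma (3.6). Identify mutually reachable points and apply (2.6)(i) to the order induced by $\leadsto$. This gives a monotone cost $r$ such that $r(x)=r(y)$ implies $x\leadsto y$. Put $c=(m,r)$, ordered lexicographically. Then $c$ is monotone, and a spaced run $(x_i,y_i)$ for $c$ is also a spaced run for $m$.

If no accumulation point of $\{x_i\}$ is isolated, a trajectory that follows the run visits every neighborhood of every such point infinitely often, as required.

Otherwise some point occurs infinitely often in $\{x_i\}$. The nonincreasing sequence $c(x_0),c(y_0),c(x_1),\dots$ is then eventually constant. Hence $y_i\leadsto x_{i+1}$ for all large $i$, and a tail of $\{x_i\}$ is a subsequence of a trajectory. ¤

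For metrizable spaces the hypothesis of Theorem (3.7) is also necessary. This is our main result.

**(3.8) Theorem:** For a metrizable space $\Omega$, the following are equivalent.

a) The set of nonisolated points of $\Omega$ is separable.

b) Every map $A$ on $\Omega$ has an exact cost.

c) For all $A$ and $\Delta$, Model (2.2) is convergent if and only if some cost satisfies Conditions (3.2).

d) Whenever $A$ has a closed graph, $\Delta$ is a single point and Model (2.2) is convergent, some cost satisfies Conditions (3.2).

**Proof:** If a) holds, apply Theorem (3.7) to the balls of rational radius centered in a countable dense subset of the nonisolated points. This gives b). By Theorem (3.3), b) implies c), and c) clearly implies d). We assume that a) fails and construct a map that violates d).

*The points.* For some $\varepsilon>0$ there is an uncountable set $Q$ of nonisolated points at mutual distances at least $3\varepsilon$. Otherwise the union over $n$ of maximal $1/n$-separated sets of nonisolated points would be countable and dense among those points. Call the open balls of radius $\varepsilon$ about the points of $Q$ *cells*. Distinct cells are at distance at least $\varepsilon$.

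Let $\omega_1$ be the first uncountable ordinal, and identify each ordinal with the set of its predecessors. The letters $E,F$ denote finite subsets of $\omega_1$. For each infinite $\delta<\omega_1$, fix a bijection $e_\delta:\mathbb N\to\delta$ and put
$$\mathcal A_{\delta,0}=\big\{\{e_\delta(j):j<n\}\cup\{\delta+n\}\ :\ n\in\mathbb N\big\},$$
$$\mathcal A_{\delta,k}=\{F\subset\delta:|F|=k\},\qquad k\ge1 .$$
Each family $\mathcal A_\xi$, $\xi=(\delta,k)$, is countably infinite, and none of its members contains another. Every finite subset of $\delta$ is contained in a member of $\mathcal A_{\delta,0}$.

There are $\aleph_1$ sets $F$ and $\aleph_1$ indices $\xi$, so we can choose distinct points $q$, $h_F$, $z_\xi$ in $Q$. Since $z_\xi$ is not isolated, its cell contains distinct points $x_{\xi,F}\ne z_\xi$, $F\in\mathcal A_\xi$, such that every neighborhood of $z_\xi$ contains all but finitely many of them.

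*The map.* Let the steps be:

1. $(x,q)$ for all $x\in\Omega$;
2. $(h_F,h_{F'})$ for $F\subsetneq F'$;
3. $(h_F,x_{\xi,F})$ for $F\in\mathcal A_\xi$;
4. $(x_{\xi,F},h_{F'})$ for $F\in\mathcal A_\xi$ and $F\subsetneq F'$.

A finite set has finitely many subsets, so only finitely many steps of types 2–4 join any two given cells. A convergent sequence of such steps eventually joins two fixed cells and is therefore eventually constant. The steps of type 1 also form a closed set. Thus the graph is closed.

Let $\Delta=\{q\}$. A trajectory that reaches $q$ stays there. A trajectory that avoids $q$ consists of points $h_F$ and $x_{\xi,F}$, and its label $F$ would grow strictly between two visits to the same cell. This is impossible both for the cell of an $h_F$ and for that of a $z_\xi$. Such a trajectory thus visits no cell twice and has no accumulation point. The model is convergent.

*No cost exists.* Suppose that $c$ satisfies (3.2), and put $g(F)=c(h_F)$. Steps of type 2 give $g(F')<g(F)$ whenever $F\subsetneq F'$. For each $F$, fix a finite proper superset $F^+$. We claim that some $\mathcal A_\xi$ contains sets $F_0,F_1,\dots$ with
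$$g(F_{i+1})\le g(F_i^+),\qquad i=0,1,\dots . \tag{$*$}$$

Suppose first that there is an infinite $\delta<\omega_1$ such that for every $F$ some $E\subset\delta$ has $g(E)\le g(F)$. We may enlarge $E$ to a member of $\mathcal A_{\delta,0}$ without increasing $g$. We then obtain $(*)$ recursively in $\mathcal A_{\delta,0}$.

Otherwise, since the order is linear, for every infinite $\delta<\omega_1$ there is an $F^\delta$ with $g(F^\delta)<g(E)$ for all $E\subset\delta$. Taking $E=\emptyset$ shows that $F^\delta\neq\emptyset$. So there is a $k\ge1$ with $|F^\delta|=k$ for uncountably many $\delta$. Every $E$ is contained in one of these $\delta$. Hence for every $E$ there is a $k$-element set $F$ with $g(F)<g(E)$. We can thus choose $k$-element sets satisfying $(*)$. Their union is countable, so they all belong to one family $\mathcal A_{\delta,k}$. The claim follows.

By $(*)$, $g(F_{i+1})<g(F_i)$, so the $F_i$ are distinct and $x_{\xi,F_i}\to z_\xi\notin\Delta$. Steps of type 3 give
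$$c(x_{\xi,F_{i+1}})\le g(F_{i+1})\le c(h_{F_i^+}).$$
Thus the steps $(x_{\xi,F_i},h_{F_i^+})$ form a spaced run, contrary to (3.2)(ii). ¤

Real values do not suffice in Theorem (3.8), even for $\Omega=\mathbb R$; see (A.1). They do suffice when the graph is analytic, because we can then use a coding with $D$ countable.

**(3.9) Lemma:** In the setting of (3.4), suppose that $S$ is separable and metrizable, the $B_k$ are closed, and the graph $G$ of $A$ is analytic. Then there is a monotone $c:S\to[0,1]$ with the following properties.

a) If $(x_i,y_i)$ are steps, $c(x_i)\to t$, and $c(y_i)\ge t$ for all $i$, then some trajectory follows these steps. In particular, every spaced run is followed by a trajectory.

b) Each set $\{x:c(x)<t\}$ is analytic, and is σ-compact if $G$ is σ-compact.

**Proof:** *The coding.* Let $\Gamma$ be the class of σ-compact spaces if $G$ is σ-compact, and the class of analytic spaces otherwise. The paths with $n$ steps form a closed subset of $G^n$. Give $P$ the topology of the sum of these spaces, so that first, mark and last are continuous. By (2.6)(ii), $P$, $S$ and $R=\{(x,y):x\leadsto y\}$ belong to $\Gamma$.

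There are a closed set $Z\subset\mathbb N^{\mathbb N}$ in $\Gamma$ and a continuous surjection $\varphi:Z\to P$. In the analytic case take $Z=\mathbb N^{\mathbb N}$. In the σ-compact case take $Z=\mathbb N\times\{0,1\}^{\mathbb N}$ and use (2.6)(iii). Let $D$ be the countable set of words, with any well ordering. Let $\lambda_n(\alpha_1,\dots,\alpha_n)$ list the first $n$ entries of $\alpha_1$, then those of $\alpha_2$, and so on up to $\alpha_n$. Each $\lambda_n$ is locally constant, and each $W_s$ is countable.

*The cost.* To each $u\in W_{s(0)}\times\dots\times W_{s(n-1)}$ assign a nondegenerate compact interval $I_u$ of length at most $2^{-n}$, starting with $I_\emptyset=[0,1]$. We require that the intervals $I_{uw}$, $w\in W_{s(n)}$, be disjoint subintervals of $I_u$, arranged in the order of $W_{s(n)}$. Their endpoints can be obtained by embedding the countable lexicographic order $W_{s(n)}\times\{0,1\}$ in a short subinterval of $I_u$.

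Let $c(x)$ be the common point of the intervals $I_u$, where $u$ ranges over the finite initial segments of $m(x)$. Then $c(x)$ is an increasing function of $m(x)$, so $c$ is monotone.

*Proof of a).* We have $t\le c(y_i)\le c(x_i)\to t$. Fix $n$. The intervals $I_u$ with $u$ of length $n$ are disjoint and are well ordered from left to right. Let $I_v$ be the first with $\max I_v\ge t$; it exists because $c(x_0)\ge t$. The earlier intervals lie strictly to the left of $t$. If there are later intervals, the first of them has left endpoint greater than $t$. Hence, for some $\eta>0$, no interval of this level other than $I_v$ meets $[t,t+\eta)$. For all large $i$, both $m(x_i)$ and $m(y_i)$ therefore begin with $v$. Since $n$ was arbitrary, the sequence of steps is stationary.

Choose $k_1,k_2,\dots$ as in the proof of (3.6), and let $d_1,d_2,\dots$ be given by Lemma (3.5)b). For each $n$, some point has a $(k_1,\dots,k_n)$-history $(\alpha^n_1,\dots,\alpha^n_n)$ with signature $(d_1,\dots,d_n)$. For $j\le l\le n$, the first $l$ entries of $\alpha_j^n$ are determined by $d_l$. Thus $\alpha_j^n$ converges, as $n\to\infty$, to some $\alpha_j$ in the closed set $Z$.

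Put $p_j=\varphi(\alpha_j)$. Passing to the limit in (3.4)(i) and (ii), and using that the $B_k$ are closed, we get
$$\operatorname{mark}(p_j)\in B_{k_j},\qquad \operatorname{last}(p_j)=\operatorname{first}(p_{j+1}).$$
The concatenation of the $p_j$ is the required trajectory. A spaced run satisfies the hypothesis of a) with $t=\inf_i c(x_i)$.

*Proof of b).* Fix a word $s$ of length $n\ge1$ and $\sigma\in D^n$. The tuples that satisfy (3.4)(i) and (ii) and have signature $\sigma$ form a closed set $H\subset Z^n$. The set of points having an $s$-history with signature $\sigma$ is the projection on the coordinate $x$ of
$$\{(\alpha,(x',x))\in H\times R:\ x'=\operatorname{last}(\varphi(\alpha_n))\},$$
so it belongs to $\Gamma$. Every set $\{x:m_s(x)\le w\}$ is either $S$ or a countable union of such sets, and so belongs to $\Gamma$. Finally,
$$\{x:c(x)<t\}=\bigcup_{u:\ \max I_u<t}\ \ \bigcap_{j<|u|}\{x:m_{s(j)}(x)\le u_j\}.$$
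The inclusion $\subset$ holds because the lengths of the intervals tend to zero. The inclusion $\supset$ holds because coordinatewise inequality implies lexicographic inequality. The union is countable, so this set belongs to $\Gamma$. ¤

**(3.10) Theorem:** Let $\Omega$ be separable and metrizable, and let $A$ have an analytic graph. Then there is an exact cost $c:\Omega\to[0,1]$ such that, for every subset $\Delta$ of $\Omega$,
$$\text{Model (2.2) is convergent}\iff c\text{ satisfies Conditions (3.1)} .$$
The sets $\{c<t\}$ are analytic. If the graph is σ-compact, $c$ can be chosen so that these sets are σ-compact, and $c$ is then of Baire class at most two. This last case includes every map with closed graph on a closed subset of $\mathbb R^n$.

**Proof:** Let the $B_k$ list $\Omega$ and the closed balls of positive rational radius centered in a countable dense set. Take $c$ from Lemma (3.9). These balls contain a neighborhood base at every point. So a trajectory that follows steps $(x_i,y_i)$ accumulates at every accumulation point of $\{x_i\}$, and $c$ is exact.

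Conditions (3.1)(i) and (ii) hold for every $\Delta$. If (3.1)(iii) fails, there are steps $(x_i,y_i)$ with $x_i\to z\notin\Delta$, $c(x_i)\to c^*$ and $c(y_i)\ge c^*$ for all $i$. By Lemma (3.9)a), some trajectory accumulates at $z$, and the model is not convergent. The other implication follows from Theorem (3.3).

The assertions on $\{c<t\}$ are Lemma (3.9)b). In the σ-compact case these sets are $F_\sigma$, and $\{c>t\}=\bigcup_{n\ge1}\{c\ge t+1/n\}$ is a countable union of $G_\delta$ sets. The preimage of every open set is therefore a countable union of $G_\delta$ sets, and (2.6)(iv) applies. ¤

**(3.11) Corollary:** A complete metric space $\Omega$ is separable if and only if every convergent model on $\Omega$ whose map has a closed graph admits a cost satisfying Conditions (3.1).

**Proof:** If $\Omega$ is separable, closed graphs are analytic and Theorem (3.10) applies. Otherwise use Counterexample (A.1). ¤

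For deterministic algorithms no further hypothesis on the space is needed.

**(3.12) Theorem:** If $A(x)=\{a(x)\}$ for all $x$, then $A$ has an exact cost.

**Proof:** Call $x$ and $x'$ equivalent if $a^j(x)=a^k(x')$ for some $j,k$, and well order the equivalence classes. In each class fix a trajectory $\{t_n\}$, chosen periodic if the class contains a periodic point. In the other classes the $t_n$ are distinct.

Let $d(x)$ be the least $j$ such that $a^j(x)$ lies on the chosen trajectory of the class of $x$. Put $\nu(x)=-n$ if $x$ is the point $t_n$ of a chosen nonperiodic trajectory, and $\nu(x)=0$ otherwise. The lexicographic cost $c(x)=(\text{class of }x,\ d(x),\ \nu(x))$ is monotone.

Along a spaced run the class, and then $d$, become constant. A step lowers $d$ whenever $d>0$, so the eventual value of $d$ is zero. A tail of $\{x_i\}$ therefore either lies on the chosen periodic trajectory or is a subsequence of the chosen nonperiodic one. ¤

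## 4. Extension to Time Varying Maps

In this section the map may depend on the iteration number, and the cost is allowed to do the same.

**(4.1) Time Varying Algorithm Model:** Let $A_0,A_1,\dots$ be maps on $\Omega$ with nonempty values. Start from any $z_0\in\Omega$ and select $z_{n+1}\in A_n(z_n)$ for $n=0,1,\dots$. Convergence is defined as in (2.2). Let $R_n$ be the set of possible values of $z_n$, so that $R_0=\Omega$ and $R_{n+1}=\bigcup_{x\in R_n}A_n(x)$. ¤

**(4.2) Conditions:** The functions $c_n$ map $R_n$ into a common linearly ordered set, and:

(i) $c_{n+1}(y)\le c_n(x)$ whenever $x\in R_n$ and $y\in A_n(x)$.

(ii) If $n_0<n_1<\cdots$, $x_i\in R_{n_i}$, $y_i\in A_{n_i}(x_i)$ and $x_i\to z\notin\Delta$, then $c_{n_i+1}(y_i)<c_{n_{i+1}}(x_{i+1})$ for some $i$. ¤

**(4.3) Theorem:**

a) Conditions (4.2) imply that Model (4.1) is convergent.

b) If $\Omega$ is second countable, there is a single family $\{c_n\}$ that satisfies (4.2) for every $\Delta$ for which the model is convergent.

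c) If $\Omega$ is separable and metrizable and every $A_n$ has an analytic graph, this family can be taken with values in $[0,1]$.

**Proof:** a) Suppose that a generated sequence has $z_{n_i}\to z\notin\Delta$. By (i), the choice $x_i=z_{n_i}$, $y_i=z_{n_i+1}$ violates (ii).

b) On $S=\{(x,n):x\in R_n\}$ define $\hat A(x,n)=A_n(x)\times\{n+1\}$. By the definition of $R_n$, each trajectory of $\hat A$ projects to a tail of a sequence generated by (4.1). Apply Lemma (3.6) with $B_k=S\cap(U_k\times\mathbb N)$, where $U_0=\Omega,U_1,\dots$ is a base. Call the resulting cost $c$, and put $c_n(x)=c(x,n)$.

Condition (i) is the monotonicity of $c$. A violation of (ii) at $z$ is a spaced run for $c$. A trajectory following this run yields a generated sequence that accumulates at $z\notin\Delta$.

c) By (2.6)(ii), the sets $R_n$ and the graph of $\hat A$ are analytic. Repeat b), using Lemma (3.9) and the closed balls from the proof of (3.10). ¤

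**(4.4) Remark:** Condition (4.2)(ii) ranges over all subsequences of iteration numbers. The time varying conditions in the memorandum [15] do not, and (A.4) shows that they are insufficient as printed. ¤

## Appendix A - Counterexamples

The first three examples mark the limits of the results of Section 3. The last concerns Remark (4.4).

**(A.1) Counterexample - real values do not suffice:** Let $q_\alpha$, $\alpha<\omega_1$, be distinct points of $\Omega$. Put $A(q_\alpha)=\{q_\beta:\beta<\alpha\}$ for $\alpha>0$, and $A(x)=\{q_0\}$ at all other points. Let $\Delta=\{q_0\}$. Every trajectory is eventually equal to $q_0$, so the model is convergent.

A real cost satisfying (3.1) or (3.2) would make $\alpha\mapsto c(q_\alpha)$ strictly increasing. The intervals $(c(q_\alpha),c(q_{\alpha+1}))$ would be uncountably many, nonempty and disjoint, which is impossible.

For $\Omega=\mathbb R$, Theorem (3.8) provides a cost satisfying (3.2). Thus Conditions (3.2) certify strictly more algorithms than Conditions (3.1), even when the cost may be chosen freely. In a nonseparable metric space, the $q_\alpha$ can be chosen with mutual distances bounded away from zero, and the graph is then closed. ¤

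**(A.2) Counterexample - Baire class one does not suffice:** Let $\Delta$ be the unit circle in $\mathbb C$, let $\Omega=\Delta\cup\{0\}$, and let $\theta\in\Delta$ not be a root of unity. Put
$$A(1)=\{\theta,0\},\qquad A(0)=\{-1\},\qquad A(z)=\{\theta z\}\ \text{ otherwise}.$$
The graph is compact. Since $-\theta^n\ne1$ for all $n$, a trajectory visits $0$ at most once, and the model is convergent.

A real cost satisfying (3.1) or (3.2) must have
$$c(\theta^{-j})\ge c(1)\ge c(0)>c(-1)\ge c(-\theta^k)\qquad\text{for all }j,k\in\mathbb N .$$
Both $\{\theta^{-j}\}$ and $\{-\theta^k\}$ are dense in the circle. The restriction of $c$ to the circle is therefore nowhere continuous, and by (2.6)(iv), $c$ is not of Baire class one. ¤

**(A.3) Counterexample - metrizability cannot be dropped from (3.8):** We construct a compact, separable, first countable Hausdorff space and a map with at most two values at each point. Every trajectory converges to a desirable point, but no cost satisfies (3.2).

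Let $T$ be the set of finite binary words, and let $\Omega=T\cup(\{0,1\}^{\mathbb N}\times\{0,1\})$. Write $b|n$ for the first $n$ entries of $b\in\{0,1\}^{\mathbb N}$. For $s\in T$, let $V_s$ consist of the words extending $s$, including $s$, and the pairs $(b,j)$ with $b$ extending $s$. Put $C_b=\{b|n:n\in\mathbb N\}\cup\{(b,0)\}$.

Give $\Omega$ the topology generated by the sets $\{s\}$, $V_s$, $C_b$ and their complements. These sets separate points, so $\Omega$ is Hausdorff. The sets $V_{b|n}\cap C_b$ form a neighborhood base at $(b,0)$, and the sets $V_{b|n}\setminus C_b$ form one at $(b,1)$. Hence $\Omega$ is first countable and $T$ is dense.

Given an open cover, for each $b$ some $V_{b|n}$ is covered by two of its members. By compactness of $\{0,1\}^{\mathbb N}$, finitely many of these sets $V_{b|n}$ cover all of $\Omega$ except finitely many words. Thus $\Omega$ is compact.

Put $A(s)=\{s0,s1\}$, $A(b,j)=\{(b,0)\}$ and $\Delta=\{0,1\}^{\mathbb N}\times\{0\}$. Every trajectory converges to a point of $\Delta$.

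Let $c$ be any monotone cost, and let $s_0$ be the empty word. Given $s_i$, name the two binary digits $j,j'$ so that $c(s_ij0)\le c(s_ij'0)$, and set
$$x_i=s_ij',\qquad y_i=s_ij'0,\qquad s_{i+1}=s_ij0 .$$
Then $c(x_{i+1})\le c(s_{i+1})\le c(y_i)$, so the steps $(x_i,y_i)$ form a spaced run. Let $b$ extend all the $s_i$. Since $x_i\in V_{s_i}\setminus C_b$, we have $x_i\to(b,1)\notin\Delta$. Thus (3.2)(ii) fails. ¤

**(A.4) Counterexample - the time varying conditions of [15]:** Theorem (4.3) of [15] asserts convergence of Model (4.1) under three hypotheses on a real cost $c$. It must be locally bounded below off $\Delta$. It must be monotone for all $A_n$ with $n\ge N_1$. Finally, whenever $x_i\to z\notin\Delta$ and $c(x_i)\to c^*$, there must be an $N\ge N_1$ with $c<c^*$ on $A_N(x_N)$.

Take the discrete space $\Omega=\{0,1,2\}$, with $\Delta=\{2\}$, $c(0)=c(1)=1$ and $c(2)=0$. Let $A_n(z)=\{1-z\}$ if $z\in\{0,1\}$ and $z\equiv n\pmod 2$, and let $A_n(z)=\{2\}$ otherwise.

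The first two hypotheses hold with $N_1=0$. For the third, take $N$ large and of parity opposite to $z$. Nevertheless the model generates $0,1,0,1,\dots$ and is not convergent. The proof in [15] applies the third hypothesis to a subsequence, whose indices no longer match those of the maps. ¤
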